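# On when the recursive selection of interactions stops, for binary features and a pure-noise response

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recursion of Hall and Xue builds interactions by repeatedly multiplying, in pairs, the top $\sqrt N$ of the $N$ features ranked so far. Its long-run behaviour is determined when the $p$ original features are binary, the response is noise, and each distinct product is listed once. The square-root rule turns out to be exactly critical. The recursion stops by itself after a number of steps of order $p^{3/10}$, with a list of length of order $p^{6/5}$, and the joint limit law is explicit. This is proved for independent scores, and also for a single sample of size $n\ge p^{3/5+\epsilon}$ that is reused at every step. In the latter case the features are independent and balanced, the response is symmetric and light-tailed, and the scores are jittered by a suitable vanishing fraction of a standard error.

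*Keywords:* Critical branching, feature ranking, interaction screening, spurious correlation

## 1. Introduction

Interactions are often sought by ranking features and combining the best of them. The idea of repeating this operation goes back at least to Ivakhnenko (1971). Hall and Xue (2014) proposed a specific rule: when $N$ features have been ranked, adjoin the pairwise products of the top $\sqrt N$ and rank again. The square root was chosen to limit the cost of a step. Their theory covers two steps, and they leave the number of further steps to cross-validation.

Later theory treats pairwise screening (Hao and Zhang, 2014; Fan et al., 2016; Thanei et al., 2018), or higher-order products whose construction is guided by a signal (Abbe et al., 2021). Maximal spurious correlations are well understood when the candidates are specified in advance (Chernozhukov et al., 2017; Fan et al., 2018). These results do not cover a list that is generated, over an unbounded number of steps, by its own chance correlations.

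The question addressed here is when the recursion, left running on noise, runs out of new products. Nominally the list grows by a factor of about $3/2$ per step, but most products soon repeat earlier ones. Suppose repeats are discarded and the top $m=c\sqrt N$ features are multiplied. A newcomer to the top produces about $m$ products, each of which reaches the top with probability about $m/N$. It therefore has about $c^2$ successors, and Hall and Xue's choice, $c=1$, is critical. For binary features this calculation is made rigorous and the critical case is solved.

Several ideas are borrowed. Final sizes of critical processes were expressed through Brownian passage times by Aldous (1997) and Martin-Löf (1998). Selection by relative rank is studied in the hiring problem (Janson, 2019), although there the candidates arrive from outside. The passage to a reused sample employs Lindeberg's replacement method, and adds noise to the scores as in adaptive data analysis (Dwork et al., 2015). That rare exceedances of dependent inner products can look independent is known for random geometric graphs (Liu et al., 2022).

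## 2. Methodology

### 2.1. Ranking products

Suppose data $(X_i,Y_i)$, $1\le i\le n$, are observed, with $X_i\in\{-1,1\}^p$. A *feature* is a nonempty set $B\subseteq\{1,\ldots,p\}$, representing $X_{iB}=\prod_{j\in B}X_{ij}$. The product of two distinct features is their symmetric difference.

Every function of a two-valued variable is linear, so generalised correlation reduces to absolute correlation. With correlations taken about zero, the *score* of $B$ is

$$S_B=|Z_B|+\sigma\xi_B,\qquad Z_B=\sum_iY_iX_{iB}\Big/\Big(\sum_iY_i^2\Big)^{1/2}.\tag{1}$$

The $\xi_B$ are independent standard logistic variables, drawn once for each feature, and $\sigma\ge0$ is the amount of jitter.

### 2.2. The recursion

Fix $c>0$.

*Step 1: Ranking single features.* The list consists of the $N_1=p$ single features, ranked by score.

*Step $\ell+1$: Adjoining new products.* Of the $N_\ell$ listed features, the $m_\ell=\lfloor c\sqrt{N_\ell}\rfloor$ with the highest scores are the *leaders* at step $\ell$. Each product of two distinct leaders that is not already listed is adjoined once, and the list is ranked again.

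Once a step adds nothing, no later step does. Let $L$ be the last step that adds a feature, and put $N_\infty=N_L$.

## 3. Theoretical Properties

Two null models are considered, and are specified in Appendix A. Under (A.1), distinct features have independent, identically distributed, continuous scores. Under (A.2), the scores (1) come from one sample of independent, balanced binary features and an independent symmetric response, with $0<\sigma\le1$ and

$$\max_iY_i^2\Big/\sum_iY_i^2\le\sigma^4p^{-a}.\tag{2}$$

For normal responses, or equiprobable labels $\pm1$, this permits $\sigma=1/\log p$ and any $n\ge p^{a+\epsilon}$. Limits are taken as $p\to\infty$.

Define

$$x_0=0,\qquad x_1=1,\qquad x_{\ell+1}=x_\ell+c^2\,\frac{x_\ell^2-x_{\ell-1}^2}{2x_\ell}.\tag{3}$$

**Theorem 1.** *Assume (A.1), or (A.2) with $a>1/2$. Then $N_\ell/p\to x_\ell$ in probability for each fixed $\ell$. Moreover:*

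*(a) If $c<1$, then $x_\ell\uparrow x_\infty<\infty$, $N_\infty/p\to x_\infty$ in probability, and $L=O_P(\log p)$.*

*(b) If $c=1$, then $w=\lim_\ell(x_{\ell+1}-x_\ell)\sqrt{x_\ell}$ exists in $(0,\infty)$, and $x_\ell\sim(3w\ell/2)^{2/3}$.*

*(c) Let $c>1$, $1<\rho<(c^2+c\sqrt{c^2+8})/4$ and $A>1$, with $A<2a$ under (A.2). With probability tending to 1, every step multiplies the length of the list by at least $\rho$ until it exceeds $p^A$.*

At $c=1$ the deterministic approximation never stops. The recursion itself is stopped by random fluctuations, as the main result shows. Let $W$ be a standard Brownian motion started at $w$, and let $T$ be the time at which it first hits zero.

**Theorem 2.** *Let $c=1$, and assume (A.1), or (A.2) with $a>3/5$. Then, in distribution,*

$$\Big(\frac{N_\infty}{p^{6/5}},\ \frac{L}{p^{3/10}}\Big)\to\Big((5T/2)^{2/5},\ \int_0^T\frac{dt}{(5t/2)^{2/5}\,W(t)}\Big).$$

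*Both limits are positive and finite almost surely. The first is distributed as $(5w^2/2)^{2/5}|\zeta|^{-4/5}$, where $\zeta$ is standard normal.*

The statements under (A.2) rest on the following comparison. It allows the number of adaptively chosen features to be nearly $n^2$.

**Theorem 3.** *Assume (A.2), let $1<A<2a$, and condition on values of $|Y_i|$ satisfying (2). Halt the recursion before it scores the products of any step that takes the list beyond $p^A$. Then the joint law of the successive lists, leaders and leaders' scores is within $o(1)$, in total variation, of its counterpart under (A.1) with the same marginal score distribution.*

**Corollary.** *Under the conditions of Theorem 2, let $F$ be the marginal distribution function of a score (given the $|Y_i|$, under (A.2)), and let $S^*$ be the highest score in the final list. Then $N_\infty\{1-F(S^*)\}$ converges in distribution to a standard exponential variable. Under (A.2) with $\sigma\le1/\log p$, also $(S^*)^2/\log p\to12/5$ in probability.*

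After any fixed number of steps the last limit is 2. Running to the end thus inflates the largest spurious score by the factor $\sqrt{6/5}$.

Proofs are given in Appendices B and C.

## 4. Numerical Values

The following values are computed from (3) with $c=1$.

| $\ell$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|---|
| nominal growth $(3/2)^{\ell-1}$ | 1 | 1.5 | 2.25 | 3.38 | 5.06 | 7.59 | 38.4 |
| $x_\ell$ | 1 | 1.5 | 1.92 | 2.29 | 2.63 | 2.95 | 4.08 |
| $(x_{\ell+1}-x_\ell)\sqrt{x_\ell}$ | 0.500 | 0.510 | 0.514 | 0.516 | 0.517 | 0.518 | 0.520 |

Extrapolation gives $w\approx0.523$. The limit law of $N_\infty/p^{6/5}$ then has quartiles of about 0.77, 1.18 and 2.14.

## 5. Limitations and discussions

First, the results concern a pure-noise response and binary features. Products of continuous features can become heavy-tailed and correlated with their factors, and the same exponents are not claimed for them.

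Secondly, discarding repeats is essential. Hall and Xue (2014) give only the nominal length of the list and do not discuss repeats.

Thirdly, the proof for a reused sample needs jitter and a symmetric response. It is not shown that these conditions, or the bound $a>3/5$, are necessary. No rate of convergence is given, and no simulations are reported.

## Appendix A. Conditions for Theorems 1–3

**(A.1)** The scores $S_B$, over all nonempty $B$, are independent with a common continuous distribution function $F$.

**(A.2)** The $X_{ij}$ are independent and uniform on $\{-1,1\}$. The response is independent of them, and $Y_i=s_i|Y_i|$, where the $s_i$ are independent uniform signs, independent of the magnitudes. Scores are given by (1), with $0<\sigma\le1$ and the jitter independent of the data. Inequality (2) holds with probability tending to 1.

Condition (A.1) holds exactly, without jitter, for a complete factorial design with independent standard normal responses. There the common denominator in (1), which does not affect ranks, is replaced by $\sqrt n$.

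## Appendix B. Proofs of Theorems 1 and 2 under (A.1)

Below, $C$ denotes a generic positive constant. An event is *overwhelming* if its complement has probability $O(p^{-r})$ for every $r$.

### B.1. A single step

Put $N_0=m_0=0$. *Batch* $\ell$ consists of the $K_\ell=N_\ell-N_{\ell-1}$ features added at step $\ell$. Among the leaders at step $\ell$, let $H_\ell$ count those from batch $\ell$, and $Q_\ell$ those that were not leaders at step $\ell-1$. Let $\mathcal R_\ell$ be the $\sigma$-field generated by the first $\ell$ rankings.

Batch $\ell$ is determined by $\mathcal R_{\ell-1}$, and its scores have not yet been used. Hence the scores, in order of listing, form an initial segment of an independent sequence with law $F$. Given $\mathcal R_{\ell-1}$, the batch occupies a uniformly random set of ranks. Thus $H_\ell$ is conditionally hypergeometric, with mean and variance

$$\lambda_\ell=\frac{K_\ell m_\ell}{N_\ell},\qquad \lambda_\ell\Big(1-\frac{K_\ell}{N_\ell}\Big)\frac{N_\ell-m_\ell}{N_\ell-1}.\tag{B.1}$$

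The usual exponential and moment bounds for sampling with replacement also hold without replacement (Hoeffding, 1963, Theorem 4).

The older leaders are the top $m_\ell-H_\ell$ older features, so $Q_\ell=\max(H_\ell,m_\ell-m_{\ell-1})$. For $\ell\ge2$, the bound $N_\ell\le(1+c^2/2)N_{\ell-1}$ gives

$$m_\ell-m_{\ell-1}\le \frac{cK_\ell}{\sqrt{N_\ell}+\sqrt{N_{\ell-1}}}+1\le\kappa\lambda_\ell+2$$

for some $\kappa=\kappa(c)<1$. Therefore

$$E(Q_\ell-H_\ell\mid\mathcal R_{\ell-1})\le Ce^{-\lambda_\ell/C}.\tag{B.2}$$

Pairs of continuing leaders have already been multiplied, so $K_{\ell+1}\le Q_\ell m_\ell$. It follows that

$$\lambda_{\ell+1}\le c^2Q_\ell,\qquad \sqrt{N_{\ell+1}}-\sqrt{N_\ell}\le cQ_\ell/2.\tag{B.3}$$

The number of pairs of leaders that include a member of batch $\ell$ is

$$G_\ell=H_\ell m_\ell-\tfrac12H_\ell(H_\ell+1)\ge\tfrac12H_\ell(m_\ell-1).\tag{B.4}$$

### B.2. Coincidences among products

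Different pairs can have the same product, and this must be shown to be rare.

Put $U_B=1-F(S_B)$. For use in Appendix C, attach a second uniform variable $U_B'$ to each feature, the pairs $(U_B,U'_B)$ being independent and identically distributed. For the present appendix one may take $U_B'=U_B$. A member of batch $\ell$ is *flagged* if $\min(U_B,U_B')\le q_\ell=2c/\sqrt{N_\ell}$. Let $\mathcal M_\ell$ be the set of flagged members of the first $\ell$ batches.

A *relation* is a nonempty set of features whose symmetric difference is empty. Write $D_r(\mathcal M)$ for the number of relations of size $r$ in $\mathcal M$. Then $D_1=D_2=0$, and by convention $D_0=1$.

Fix $A>1$ and $0<\gamma<1/2$. Step $\ell$ is *regular* if $\lambda_j\ge p^\gamma$ and $N_j\le p^A$ for all $j\le\ell$.

**Lemma 1.** *Fix $r\ge3$ and $\eta>0$. With probability tending to 1, at all regular steps, $|H_\ell-\lambda_\ell|\le\lambda_\ell^{2/3}$, $Q_\ell=H_\ell$, $K_{\ell+1}\le G_\ell$, $|\mathcal M_\ell|\le C\sqrt{N_\ell}$, and*

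$$D_r(\mathcal M_\ell)\le p^\eta\big(\sqrt{N_\ell}\big)^{\lfloor(r-1)/2\rfloor},\qquad \sum_{j\le\ell}(G_j-K_{j+1})\le p^\eta\sqrt{N_\ell}.$$

*Proof.* By Chernoff bounds, the event $\mathcal E$ that the following both hold is overwhelming:

- For every $N\ge p$, at least $c\sqrt N$ of the first $N$ values $U_B$ are below $2c/\sqrt N$.
- At each regular step, $|H_\ell-\lambda_\ell|\le\lambda_\ell^{2/3}$ and at most $4q_\ell K_\ell$ members of the batch are flagged.

On $\mathcal E$ all leaders are flagged. The first four assertions also hold, since $\sum_{j\le\ell}K_j/\sqrt{N_j}\le2\sqrt{N_\ell}$.

On $\mathcal E$, leaders at regular steps are products of the leaders at step 1. A new pair therefore fails to add a feature only if its product is a step-1 leader or the product of another pair. Hence

$$\sum_{j\le\ell}(G_j-K_{j+1})\le6(D_3+D_4)(\mathcal M_\ell).\tag{B.5}$$

Call a regular step $\ell$ *tame* if $(D_3+D_4)(\mathcal M_j)\le p^{\gamma/2}\sqrt{N_j}$ for all $j<\ell$. Tameness is determined by earlier batches. It suffices to bound $D_r$ at tame steps, because the cases $r=3,4$ with $\eta<\gamma/2$ then show inductively that every regular step is tame.

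*A crude bound.* Let $\omega$ be uniform on $\{-1,1\}^p$ and independent of everything else, and put $\omega_B=\prod_{j\in B}\omega_j$. Let $\beta_\ell$ be the average of $\omega_B$ over batch $\ell$, and let $\theta=\gamma/4$.

The top $h$ members of a batch form a uniformly random subset of it. So do its flagged members, given that their number is $h$. It is therefore overwhelming that $|\beta_1|\le p^{-\theta}$ and that, for all regular $\ell$ and all $h$, the sums of $\omega_B$ over these subsets are within $\sqrt h\log p$ of $h\beta_\ell$. Work on this event and on $\mathcal E$.

Suppose step $\ell$ is tame and $|\beta_j|\le p^{-\theta}$ for $j\le\ell$. Regularity gives $\ell p^\gamma\le\sum_{j\le\ell}\lambda_j\le Cm_\ell$. Summing over batches and using the Cauchy–Schwarz inequality, the sum $u$ of $\omega_B$ over the leaders satisfies

$$|u|\le m_\ell p^{-\theta}+\sqrt{\ell m_\ell}\log p\le2m_\ell p^{-\theta}.$$

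In the same way,

$$\Big|\sum_{B\in\mathcal M_\ell}\omega_B\Big|\le C\sqrt{N_\ell}\,p^{-\theta}.\tag{B.6}$$

The sum $u'$ over the $H_\ell$ new leaders satisfies $|u'|\le2H_\ell p^{-\theta}$. The sum over the products of the $G_\ell$ new pairs is thus

$$uu'-\tfrac12(u'^2+H_\ell)=O(G_\ell p^{-2\theta}).$$

If step $\ell+1$ is tame, (B.4) and (B.5) show that only $O(G_\ell p^{-2\theta})$ of these products are discarded. Hence $|\beta_{\ell+1}|\le p^{-\theta}$, and (B.6) holds at every tame step.

For nonrandom $M\in[\sqrt p,2p^{A/2}]$, consider the flagged members of the tame batches with $N_\ell\le M^2$. Let $\bar D_r(M)$ be their expected number of relations of size $r$. Let $\bar R_r(M)$ be their expected number of ordered $r$-tuples, repeats allowed, with empty symmetric difference. The number of such tuples is $E_\omega(\sum\omega_B)^r$.

All these counts are polynomially bounded, so complements of overwhelming events contribute $o(1)$. With $\lesssim$ suppressing powers of $\log p$, (B.6) yields

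$$\bar D_r(M)\le\bar R_r(M)\lesssim M^rp^{-r\theta}.\tag{B.7}$$

*Improving the bound.* In a tuple counted by $\bar R_r$, the features of odd multiplicity form a relation or the empty set. Therefore

$$\bar R_r(M)\lesssim\sum_{0\le i\le r/2}M^i\bar D_{r-2i}(M)+o(1).\tag{B.8}$$

The last-listed member of a relation cannot be a single feature. On $\mathcal E$, it is thus the product of two flagged parents. Replacing it by its parents gives an $(r+1)$-tuple with empty symmetric difference, and this tuple determines the relation. Given all earlier features, the last member is flagged with probability at most $2q_\ell$. Grouping the values of $\sqrt{N_\ell}$ dyadically gives

$$\bar D_r(M)\lesssim\max_{\sqrt p\le M'\le M}\bar R_{r+1}(M')/M'+o(1).\tag{B.9}$$

It follows by induction on $k\ge0$ that, for every $r\ge1$,

$$\bar D_r(M)\lesssim M^{\lfloor(r-1)/2\rfloor}+M^rp^{-(r+k)\theta}.$$

The case $k=0$ is (B.7). For the inductive step, substitute the bound into (B.8) with $r+1$ in place of $r$, and divide by $M$. The term $\bar D_0$, present only for odd $r$, contributes $M^{(r-1)/2}$. Each other term contributes at most

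$$M^{\lfloor r/2\rfloor-1}+M^rp^{-(r+k+1)\theta}(p^{2\theta}/M)^i.$$

Since $p^{2\theta}\le M$, (B.9) completes the induction.

For large $k$ the term $M^rp^{-(r+k)\theta}$ is at most 1. Markov's inequality, applied at dyadic values of $M$, gives the bound on $D_r$. The last assertion follows from (B.5). ∎

### B.3. The final steps

**Lemma 2.** *Let $c\le1$, let $\ell$ be a stopping time of $(\mathcal R_j)$, and condition on $\mathcal R_\ell$, with $Q_\ell=q$. Then $(L-\ell)_+/(q+1)$ and $\sum_{j\ge\ell}Q_j/(q+1)^2$ are bounded in probability, uniformly in large $p$ and in the history. If $c<1$, then also $E\sum_{j\ge\ell}Q_j\le C(q+1)$ and $E(L-\ell)_+\le C\log(q+2)$.*

*Proof.* Let primes refer to the next step. There is a constant $q_*$ such that

$$E\sqrt{Q'}\le\sqrt Q-1/(C\sqrt Q)\quad\text{whenever }Q\ge q_*.\tag{B.10}$$

If $\lambda'\le Q/2$, this follows from (B.2) and Jensen's inequality. Otherwise $Q/2<\lambda'\le Q$ by (B.3), and

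$$E\sqrt{H'}=\sqrt{\lambda'}-E(\sqrt{H'}-\sqrt{\lambda'})^2/(2\sqrt{\lambda'}).$$

Here $(\sqrt{H'}-\sqrt{\lambda'})^2\ge(H'-\lambda')^2/(9\lambda')$ unless $H'>4\lambda'$, and that tail is exponentially small. Since $K'/N'\le1/3$, (B.1) gives $\operatorname{var}H'\ge\lambda'/2$. Now (B.2) gives (B.10).

If $Q<q_*$, the probability that $H'=0$ is bounded away from zero, and in that case $Q'\le\lceil Q/2\rceil$ by (B.3). Two successive steps starting from $Q=1$ raise $m$ by at most 1 in total. Thus $q_*+2$ successive zeros of $H$ force $Q=0$, which stops the recursion. The expected number of visits to $[1,q_*)$ is therefore bounded, and each visit has bounded drift.

Optional stopping now gives

$$E\sum_{j\ge\ell:\,Q_j\ge1}Q_j^{-1/2}\le C\sqrt{q+1},\qquad P\Big\{\sup_{j\ge\ell}Q_j\ge u(q+1)\Big\}\le C/\sqrt u.$$

Off the last event, $(L-\ell)_+$ and $\sum Q_j$ are at most $\sum Q_j^{-1/2}$ multiplied by $\{u(q+1)\}^{1/2}$ and $\{u(q+1)\}^{3/2}$ respectively. This proves the first claim.

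If $c<1$, then $EQ'\le c^2Q+C$. The same argument, with $Q$ and $\log(1+Q)$ in place of $\sqrt Q$, proves the second. ∎

### B.4. Proof of Theorem 1

Put $g(\rho)=1+\frac12c^2(1-\rho^{-2})$, with $g(\infty)=1+c^2/2$. The ratios $\rho_\ell=x_\ell/x_{\ell-1}$ satisfy $\rho_{\ell+1}=g(\rho_\ell)$. By Lemma 1 and (B.4), uniformly over regular steps,

$$N_{\ell+1}/N_\ell=g(N_\ell/N_{\ell-1})+o_P(1).\tag{B.11}$$

Steps remain regular while these ratios are bounded away from 1 and $N_\ell\le p^A$. This proves convergence for fixed $\ell$.

The function $g$ is increasing and strictly concave, with $g(1)=1$ and $g'(1)=c^2$. If $c>1$, its other fixed point is the bound in (c), and $g(\rho)>\rho$ between the two. So (c) follows inductively from (B.11).

If $c<1$, then $\rho_\ell-1$ decays geometrically, and $x_\infty<\infty$. Also $Q_\ell/\sqrt p\to c\sqrt{x_\ell}\,(1-1/\rho_\ell)$ in probability, and this limit tends to zero as $\ell\to\infty$. Lemma 2 and (B.3) give (a).

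If $c=1$, then $g(1+e)=1+e-\frac32e^2+O(e^3)$, whence $\rho_\ell-1\sim2/(3\ell)$. The numbers $w_\ell=(x_{\ell+1}-x_\ell)\sqrt{x_\ell}$ satisfy

$$w_\ell/w_{\ell-1}=(1+\rho_\ell)/(2\sqrt{\rho_\ell})=1+O(\ell^{-2}).$$

Hence $w_\ell\to w\in(0,\infty)$ and $x_{\ell+1}^{3/2}-x_\ell^{3/2}\to3w/2$, which is (b). ∎

### B.5. Proof of Theorem 2

Define

$$V_\ell=p^{-3/2}G_\ell\sqrt{N_\ell},\qquad t_\ell=\tfrac25p^{-3}N_\ell^{5/2}.$$

By Section B.4, one can let $\ell_0\to\infty$ so slowly that $\ell_0\le\log p$ and, in probability, $V_{\ell_0}\to w$, $N_{\ell_0}/p\to\infty$ and $t_{\ell_0}\to0$. It can also be arranged that step $\ell_0$ is regular with probability tending to 1, for $\gamma=1/4$ and $A=2$.

Fix a small $\epsilon>0$, on which constants may now depend. Let $\ell_1$ be the first $\ell\ge\ell_0$ at which

$$V_\ell\notin(\epsilon,1/\epsilon),\quad\text{or}\quad t_\ell\ge1/\epsilon,\quad\text{or}\quad K_{\ell+1}\notin[G_\ell/2,G_\ell].$$

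For $\ell_0<\ell\le\ell_1$,

$$K_\ell\asymp p^{3/2}N_\ell^{-1/2},\qquad N_\ell\le Cp^{6/5},\qquad \lambda_\ell\ge p^{3/10}/C.\tag{B.12}$$

These steps are therefore regular, and $K_\ell/N_\ell\to0$ uniformly.

By Lemma 1, with probability tending to 1 the differences $G_\ell-K_{\ell+1}$, $\ell\le\ell_1$, are nonnegative and total at most $Cp^{7/10}$. On the other hand, $G_\ell\ge p^{9/10}/C$ whenever $V_\ell>\epsilon$. Thus $K_{\ell+1}\sim G_\ell$ for $\ell_0\le\ell<\ell_1$, and the third stopping condition does not act alone.

*Drift.* Dropping the subscript $\ell$, (B.1) and (B.4) give

$$E(G\mid\mathcal R_{\ell-1})=K-K^2/(2N)+O(K/\sqrt N).$$

Hence

$$p^{3/2}E(V_\ell\mid\mathcal R_{\ell-1})=K_\ell\sqrt{N_{\ell-1}}+O(K_\ell^3N_\ell^{-3/2}+K_\ell).$$

The leading term equals $p^{3/2}V_{\ell-1}-(G_{\ell-1}-K_\ell)\sqrt{N_{\ell-1}}$. By (B.12),

$$\sum K_\ell^3N_\ell^{-3/2}\le Cp^3\sum K_\ell N_\ell^{-5/2}\le Cp^3N_{\ell_0}^{-3/2}.$$

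So, with probability tending to 1, the total absolute drift of $V$ between $\ell_0$ and $\ell_1$ is at most

$$C\{p^{-1/5}+(p/N_{\ell_0})^{3/2}+p^{-3/10}\}=o_P(1).$$

*Variance.* Conditionally on $\mathcal R_{\ell-1}$,

$$G-EG=(m-\lambda-\tfrac12)(H-\lambda)-\tfrac12\{(H-\lambda)^2-\operatorname{var}H\}.$$

The second term has $L^4$ norm $O(\lambda)=o(m\sqrt\lambda)$. Consequently, uniformly,

$$\operatorname{var}(V_\ell\mid\mathcal R_{\ell-1})\sim p^{-3}K_\ell N_\ell^{3/2}\sim t_\ell-t_{\ell-1}=O(p^{-3/10}).$$

The conditional fourth central moment is at most $C$ times the square of this variance, so the conditional Lindeberg condition holds.

A martingale array satisfying that condition, indexed by its accumulated conditional variance, converges to Brownian motion (Durrett and Resnick, 1978). Apply this to the martingale part of $V$, continued after $\ell_1$ by small independent symmetric increments. The path taking the value $V_\ell$ at time $t_\ell$, stopped at $\ell_1$, then converges to $W$ stopped at

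$$T_\epsilon=\epsilon^{-1}\wedge\inf\{t:W(t)\notin(\epsilon,1/\epsilon)\},$$

and $t_{\ell_1}$ converges jointly to $T_\epsilon$.

Further, $t_{\ell+1}-t_\ell\sim p^{-3/10}(5t_\ell/2)^{2/5}V_\ell$ and $t_{\ell+1}/t_\ell\to1$ uniformly. Since $t^{-2/5}$ is integrable at zero, Riemann summation gives, again jointly,

$$p^{-3/10}\ell_1\to\int_0^{T_\epsilon}(5t/2)^{-2/5}W(t)^{-1}\,dt.$$

*Removing $\epsilon$.* As $\epsilon\to0$, $T_\epsilon\uparrow T$ and the probability of exit through the lower barrier tends to 1. On such an exit, Lemma 1 and (B.4) give

$$Q_{\ell_1}\le3\epsilon p^{3/10}(5t_{\ell_1}/2)^{-2/5}.$$

By Lemma 2 and (B.3), there remain $O_P(\epsilon p^{3/10})$ steps, and they increase $\sqrt N$ by $O_P(\epsilon^2p^{3/5})$. These bounds are uniform in $\epsilon$, so letting $\epsilon\to0$ proves the convergence.

The Green function of Brownian motion on $(0,b)$ is at most $2y$ at the point $y$. Hence $\int W^{-1}dt$ has finite mean up to exit from $(0,b)$, for each $b$, and the limiting integral is almost surely finite. Finally, $T$ has the law of $w^2/\zeta^2$ by the reflection principle. ∎

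## Appendix C. Proofs of Theorem 3 and the Corollary

Put $y_i=|Y_i|/(\sum_jY_j^2)^{1/2}$, so that $Z_B=\sum_iy_i\chi_{iB}$ with $\chi_{iB}=s_iX_{iB}$. Let $P_i$ be the law under which rows $1,\ldots,i$ of the array $\chi$ have this form, while all entries of the other rows are independent uniform signs. Then $P_n$ is the true law and $P_0$ satisfies (A.1). By (2), the numbers $\nu_i=y_i/\sigma$ satisfy

$$\max_i\nu_i^2\le p^{-a},\qquad\sum_i\nu_i^4\le p^{-a}.\tag{C.1}$$

### C.1. A censored record

Let $\tau_\ell=F^{-1}(1-q_\ell)$, and let the $\xi'_B$ be independent copies of the jitter. For each $B$ in batch $\ell$, record $\max(S_B,\tau_\ell)$ and the indicator $I_B$ of $|Z_B|+\sigma\xi_B'>\tau_\ell$. Flag $B$ if $S_B>\tau_\ell$ or $I_B=1$. Under $P_0$ this is the flagging of Section B.2.

The thresholds increase with $\ell$. The record therefore determines the leaders and their scores, provided that at least $m_\ell$ listed scores exceed $\tau_\ell$. End the record if this fails, an event of $P_0$-probability $o(1)$. It suffices to compare the laws of the record under $P_0$ and $P_n$.

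Choose $a'\in(A/2,a)$ and put $M=p^{a'}$. Choose an integer $k\ge2$ with $k(a-a')>a'$, and then choose $\gamma$ so small that

$$p^{6k\gamma}\{M(Mp^{-a})^k+Mp^{-a}\}\to0.\tag{C.2}$$

Call a set of features *sparse* if it has at most $M$ members and $D_{2r}\le M^{r-1}$ for $2\le r\le2k$. Let $\mathcal M$ be the flagged set of the record, and let $d$ be the least number of deletions that make it sparse. Put

$$\Psi=2^{-(d-p^{3\gamma})_+}.$$

Then $P_0(\Psi=1)\to1$. Indeed, by Lemma 1 the flags from regular steps form a sparse set with probability tending to 1. If $c>1$, Section B.4 shows that all recorded steps are regular with probability tending to 1. If $c\le1$, the first irregular recorded step has $\lambda_\ell<p^\gamma$, so (B.2), (B.3) and Lemma 2 give $\sum_{j\ge\ell}\lambda_j=O_P(p^{2\gamma})$. Batch $j$ has conditional expected flag count at most $C\lambda_j$, so only $O_P(p^{2\gamma})$ further flags occur.

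Next, suppose that $\mu$ subsets of size $j$ of a sparse set have the same symmetric difference, where $1\le j\le2k$. Any two of them differ by a relation of even size, so

$$\mu(\mu-1)\le C\sum_{r=2}^jM^{j-r}D_{2r}\le CM^{j-1}.$$

Thus $\mu\le CM^{(j-1)/2}$. Counting relations in $\mathcal M$ by first choosing their deleted members gives, for every record,

$$|\mathcal M|\le(1+d)M,\qquad D_{2r}(\mathcal M)\le C(1+d)^{2r}M^{r-1}\quad(2\le r\le k).\tag{C.3}$$

### C.2. Replacing one row

Given all rows, a record has likelihood $\prod_Bf_B(Z_B)$, with one factor for each recorded feature. Fix all rows except row $i$. As a function of $\chi_{iB}=\pm1$, the factor for $B$ is proportional to $\exp(\alpha_B\chi_{iB})$ for some real $\alpha_B$.

The conditional likelihood ratio of $P_i$ to $P_{i-1}$ is therefore $\Lambda=Ee^\Sigma/Ee^{\Sigma'}$, where the expectations are over row $i$ alone. Here $\Sigma=\sum_B\alpha_Bs_iX_{iB}$, and $\Sigma'$ is the same sum with independent signs. Put

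$$v=\sum_B\alpha_B^2,\qquad\Gamma_r=\sum_R\prod_{B\in R}|\alpha_B|,$$

where $R$ ranges over relations of size $2r$ among the recorded features. Then

$$(1-\Lambda)_+\le C\Big(v^{k+1}+\sum_{r=2}^k\Gamma_r\Big).\tag{C.4}$$

This is trivial if $v\ge1$, so let $v<1$. Both $\Sigma$ and $\Sigma'$ are symmetric, and $E\Sigma'^{2j}/(2j)!\le(v/2)^j/j!$. Hence

$$Ee^\Sigma\ge\sum_{j=0}^k\frac{E\Sigma^{2j}}{(2j)!},\qquad 1\le Ee^{\Sigma'}\le\sum_{j=0}^k\frac{E\Sigma'^{2j}}{(2j)!}+Cv^{k+1}.$$

The two moments of order $2j$ differ only through tuples whose features of odd multiplicity form a relation. Their difference is thus at most $C\sum_{r=2}^j\Gamma_rv^{j-r}$ in absolute value, which proves (C.4).

Let $J_B$ indicate that $B$ is flagged, and let $\pi_B$ be the probability that $I_B=1$, given $Z_B$ and the threshold. The logistic distribution function $\Phi$ satisfies $(\log\Phi)'=1-\Phi$, and both $\log(1-\Phi)$ and $\log\Phi'$ are 1-Lipschitz. An unflagged feature has $f_B(z)=\Phi\{(\tau_\ell-|z|)/\sigma\}^2$. Since $\nu_i\le1$, it follows that

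$$|\alpha_B|\le C\nu_i\tilde J_B,\qquad\tilde J_B=J_B+\pi_B(1-J_B)\le1.\tag{C.5}$$

Now condition on all rows and all $\xi_B$. This fixes the list, and the $I_B$ are independent Bernoulli variables with means $\pi_B$. Adding a flag raises $d$ by at most 1, and so at most halves $\Psi$. Integrating over one $I_B$ at a time gives, for distinct $B_1,\ldots,B_j$,

$$E(\Psi\tilde J_{B_1}\cdots\tilde J_{B_j})\le3^jE(\Psi J_{B_1}\cdots J_{B_j}).\tag{C.6}$$

Combining (C.4)–(C.6),

$$E_{i-1}\{\Psi(1-\Lambda)_+\}\le C\,E_{i-1}\Big[\Psi\Big\{(\nu_i^2|\mathcal M|)^{k+1}+\sum_{r=2}^k\nu_i^{2r}D_{2r}(\mathcal M)\Big\}\Big].$$

By (C.3), and because $\Psi(1+d)^{2k}\le Cp^{6k\gamma}$ and $M\nu_i^2\le1$, the right-hand side is at most

$$Cp^{6k\gamma}\{(M\nu_i^2)^{k+1}+M\nu_i^4\}.$$

The sum of these bounds over $i$ tends to zero, by (C.1) and (C.2).

### C.3. Conclusion

For any event $\mathcal A$ determined by the record,

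$$E_i(\Psi1_{\mathcal A})-E_{i-1}(\Psi1_{\mathcal A})\ge-E_{i-1}\{\Psi(1-\Lambda)_+\}.$$

Summing over $i$ gives, uniformly in $\mathcal A$,

$$P_n(\mathcal A)\ge E_n(\Psi1_{\mathcal A})\ge E_0(\Psi1_{\mathcal A})-o(1)\ge P_0(\mathcal A)-o(1).$$

This proves Theorem 3. Theorems 1 and 2 under (A.2) follow, with $A\in(6/5,2a)$ for the latter.

For the Corollary, first assume (A.1). The event $N_\infty=N$ depends only on the ranks of the first $N$ scores, which are independent of their order statistics. Given that event, $1-F(S^*)$ is the minimum of $N$ independent uniform variables. The exponential limit follows, and Theorem 3 transfers it to (A.2).

In particular, $-\log\{1-F(S^*)\}/\log p\to6/5$ in probability. For $t\asymp\sqrt{\log p}$, (2) gives $\sum_i\log\cosh(ty_i)\sim t^2/2$, so $-\log P(|Z_B|>t)\sim t^2/2$ by the Gärtner–Ellis theorem. If $\sigma\le1/\log p$, it is overwhelming that $|\sigma\xi_B|\le(\log p)^{1/4}$. Hence $-\log\{1-F(t)\}\sim t^2/2$ as well, which gives the limit $12/5$. ∎

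## References

Abbe, E., Boix-Adserà, E., Brennan, M., Bresler, G., Nagaraj, D., 2021. The staircase property: how hierarchical structure can guide deep learning. arXiv:2108.10573.

Aldous, D., 1997. Brownian excursions, critical random graphs and the multiplicative coalescent. The Annals of Probability 25, 812–854.

Chernozhukov, V., Chetverikov, D., Kato, K., 2017. Central limit theorems and bootstrap in high dimensions. The Annals of Probability 45, 2309–2352.

Durrett, R., Resnick, S. I., 1978. Functional limit theorems for dependent variables. The Annals of Probability 6, 829–846.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., Roth, A., 2015. Preserving statistical validity in adaptive data analysis. In: ACM Symposium on Theory of Computing. pp. 117–126.

Fan, J., Shao, Q.-M., Zhou, W.-X., 2018. Are discoveries spurious? Distributions of maximum spurious correlations and their applications. The Annals of Statistics 46, 989–1017.

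Fan, Y., Kong, Y., Li, D., Lv, J., 2016. Interaction pursuit with feature screening and selection. arXiv:1605.08933.

Hall, P., Xue, J.-H., 2014. On selecting interacting features from high-dimensional data. Computational Statistics & Data Analysis 71, 694–708.

Hao, N., Zhang, H. H., 2014. Interaction screening for ultrahigh-dimensional data. Journal of the American Statistical Association 109, 1285–1301.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58, 13–30.

Ivakhnenko, A. G., 1971. Polynomial theory of complex systems. IEEE Transactions on Systems, Man, and Cybernetics 1, 364–378.

Janson, S., 2019. The hiring problem with rank-based strategies. Electronic Journal of Probability 24.

Liu, S., Mohanty, S., Schramm, T., Yang, E., 2022. Testing thresholds for high-dimensional sparse random geometric graphs. In: ACM Symposium on Theory of Computing.

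Martin-Löf, A., 1998. The final size of a nearly critical epidemic, and the first passage time of a Wiener process to a parabolic barrier. Journal of Applied Probability 35, 671–682.

Thanei, G.-A., Meinshausen, N., Shah, R. D., 2018. The xyz algorithm for fast interaction search in high-dimensional data. Journal of Machine Learning Research 19 (37), 1–42.
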